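# Correcting Sample Selection Bias with Few Test Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching reweights $m$ labeled training points to estimate the expected loss on $m'$ given test inputs. Its error bound contains a term of order $1/\sqrt{m'}$, however large $m$ is. We determine the best possible dependence on both sample sizes. Assume covariate shift with density ratio at most $B$, a bounded kernel, and the RKHS conditions on the loss used by Huang et al., and let $n=m/B\ge1$. For a class of losses spanning at most $m'$ dimensions, we construct signed weights with expected uniform error $O(n^{-1/2}+(nm')^{-1/4})$. For general classes we give the rate in terms of the effective dimension of the kernel. This rate is minimax optimal for each kernel, up to an absolute factor, provided $B\ge2$ and the effective dimension exceeds an absolute constant. Nonnegative weights of mean at most two, computed from the inputs alone, cannot attain it in general.

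## 1 Introduction

Labeled data often come from a different distribution than the cases on which a predictor is used. We observe a training sample $(x_1,y_1),\dots,(x_m,y_m)$ whose inputs have distribution $P$, and unlabeled test inputs $x'_1,\dots,x'_{m'}$ with distribution $Q$. We wish to know the expected loss on these particular inputs, which is called the *transductive* risk. The test set may be much smaller than the training set, as in the following situations.

1. A diagnostic rule is evaluated on a large registry. A clinic with a few dozen patients asks how well the rule will do on those patients.
2. A small group receives a treatment. Its expected outcome without treatment must be inferred from a large pool of controls.

Huang, Smola, Gretton, Borgwardt and Schölkopf [6] introduced kernel mean matching (KMM) to correct the bias. Their main risk bound [6, Corollary 8] concerns weights $\beta_i$ that match the training and test means in a reproducing kernel Hilbert space (RKHS) to within $\epsilon$. It states that the reweighted training loss estimates the transductive risk, uniformly over a class of losses, with error of order
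$$\epsilon+M^{-1/2},\qquad M=m^2/\|\beta\|^2. \tag{1}$$
If $dQ/dP\le B$, their Lemma 4 turns (1) into $B/\sqrt m+1/\sqrt{m'}$. Using $\mathbf E_P(dQ/dP)^2\le B$ in the same calculation gives the benchmark
$$n^{-1/2}+m'^{-1/2},\qquad n:=m/B. \tag{2}$$

Later analyses [16, 8, 1] concern the population risk under $Q$, for which the second term is unavoidable, and their bounds retain it. Local minimax bounds for population functionals appear in [11]. Another line of work [4, 2, 7, 5] chooses weights by minimizing a criterion equivalent to (1). This guards against a regression function selected after the inputs have been seen. For $m'=1$ our problem is essentially regression under covariate shift, whose rates were found in [10]. To our knowledge, the optimal transductive rate for general $m'$ has not been determined.

In this paper we determine it. For a single loss, or a class spanning at most $m'$ dimensions, Theorem 5 replaces (2) by the expected error
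$$n^{-1/2}+(nm')^{-1/4} \tag{3}$$
for every bounded kernel. For a Sobolev kernel of order $s>q/2$ on a cube in $\mathbb R^q$, the second term becomes $(nm')^{-s/(2s+q)}$. This is the usual regression rate, with the *product* of the two sample sizes in the role of the sample size. The theorem also covers classes of any dimension, including infinite, and measures the value of additional unlabeled data.

Theorem 10 gives a matching lower bound for each kernel and all estimators, when $B\ge2$ and the effective dimension at level $1/n$ is at least 32. Both the analysis and the weights of [6] have to change to reach this rate. Optimizing (1) over all real weights can miss it by a polynomial factor (Corollary 11). The nonnegative weights of KMM can incur an error of order $1/\sqrt{m'\log m}$ even for one noiseless loss (Proposition 12).

**Key Assumption 1:** The training inputs $X=(x_1,\dots,x_m)$ are iid from $P$. Independently, we observe $X'=(x'_1,\dots,x'_u)$ iid from $Q$, where $u\ge m'$, and the first $m'$ of these points form the test set. We have $dQ/dP\le B\le m$. The conditional distribution $\Pr(y|x)$ is common to training and test data. Given $(X,X')$, the labels are independent, with $y_i\sim\Pr(y|x_i)$.

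The setting of [6] is the case $u=m'$.

## 2 Sample Reweighting

### 2.1 The transductive risk

Let $\Phi:\mathcal X\to\mathcal F$ be a measurable feature map into a separable Hilbert space, and let points of $\mathcal X$ be measurable. Let $\mathcal G$ be a class of losses $l(x,y)$, and write $\bar l(x)=\mathbf E[l(x,y)|x]$. The error of an estimate $\hat R$ is
$$\mathrm{Err}=\sup_{l\in\mathcal G}\Big|\hat R(l)-\frac1{m'}\sum_{j=1}^{m'}\bar l(x'_j)\Big|.$$
Reweighting uses $\hat R(l)=\sum_i a_i\,l(x_i,y_i)$, where $a_i=\beta_i/m$. Our conditions on the loss are those of [6].

**Key Assumption 2:** Each $l\in\mathcal G$ satisfies $\bar l(x)=\langle\Phi(x),\Theta_l\rangle$ and $l(x,y)=\langle\Psi(x,y),\Theta'_l\rangle$, where $\Psi$ is a second such feature map. Moreover, $\|\Theta_l\|,\|\Theta'_l\|\le C$ and $\|\Phi\|,\|\Psi\|\le R$.

We rescale so that $C=R=1$. In the original units, all errors are multiplied by $CR$.

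We say that $\mathcal G$ has *dimension at most* $D\in[1,\infty]$ if some operator $0\preceq T\preceq I$ satisfies
$$\operatorname{tr}T\le D,\qquad |\langle\Theta_l,w\rangle|\le\|T^{1/2}w\|\quad\text{for all }l\in\mathcal G,\ w\in\mathcal F .$$
For $D=\infty$ this is no restriction, since we may take $T=I$. It also holds whenever the losses span a linear space of dimension at most $D$. To see this, choose each $\Theta_l$ in the closed span of $\Phi(\mathcal X)$, so that it depends linearly on $l$, and let $T$ project onto the span of the $\Theta_l$. Our method does not need to know $T$.

Let $\hat\mu=\frac1{m'}\sum_{j\le m'}\Phi(x'_j)$. The first lemma repeats the argument behind (1), keeping track of $T$.

**Lemma 1** *Let $a\in\mathbb R^m$ depend only on $(X,X')$, and put $\Delta=\hat\mu-\sum_i a_i\Phi(x_i)$. Then $\mathbf E[\mathrm{Err}|X,X']\le\|T^{1/2}\Delta\|+\|a\|$. Given $(X,X')$, with probability at least $1-\delta$,*
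$$\mathrm{Err}\le\|T^{1/2}\Delta\|+\big(1+\sqrt{2\log(1/\delta)}\big)\|a\|.$$

**Proof** Put $\xi_i=\Psi(x_i,y_i)-\mathbf E[\Psi(x_i,y_i)|x_i]$. The error for a loss $l$ is $\langle\Theta'_l,\sum_i a_i\xi_i\rangle-\langle\Theta_l,\Delta\rangle$. Hence $\mathrm{Err}\le\|T^{1/2}\Delta\|+\|\sum_i a_i\xi_i\|$. Given the inputs, the last norm has second moment at most $\|a\|^2$. Changing $y_i$ changes it by at most $2|a_i|$, so McDiarmid's inequality gives the tail bound. ∎

### 2.2 Using signed weights in learning algorithms

Our weights may be negative, which can destroy the convexity of a reweighted training objective. For a finite label set this is easily repaired. Choose probability vectors $\pi_1,\dots,\pi_{m'}$ on the labels to minimize
$$\sup_{l\in\mathcal G}\Big|\hat R(l)-\frac1{m'}\sum_{j,y}\pi_j(y)\,l(x'_j,y)\Big|.$$
The choice $\pi_j=\Pr(\cdot|x'_j)$ is feasible, so the minimum is at most $\mathrm{Err}$. The pairs $(x'_j,y)$, with nonnegative weights $\pi_j(y)/m'$, therefore estimate the risk with error at most $2\,\mathrm{Err}$. They can be passed to any learning algorithm that accepts weighted data.

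## 3 Distribution Matching

### 3.1 Penalized kernel mean matching

For $v\in\mathcal F$ and $\gamma\ge1$, consider
$$V_\gamma(v)=\min_{a\in\mathbb R^m}\Big\|v-\sum_i a_i\Phi(x_i)\Big\|^2+\gamma\|a\|^2. \tag{4}$$
Let $K$ be the kernel matrix of $X$, and let $S=\sum_i\Phi(x_i)\otimes\Phi(x_i)$. The minimizer, its residual and the minimum are
$$a_\gamma(v)=(K+\gamma)^{-1}\big(\langle\Phi(x_i),v\rangle\big)_i,\qquad \Delta_\gamma(v)=\gamma(S+\gamma)^{-1}v,\qquad V_\gamma(v)=\gamma\langle v,(S+\gamma)^{-1}v\rangle .$$
As $\gamma$ grows, $\|a_\gamma\|$ decreases and $\|\Delta_\gamma\|$ increases. These are the familiar weights of kernel ridge regression [7, 5]. The value $\gamma=1$ minimizes (1) up to a constant, but we will often need a much larger one.

We match two vectors separately:
$$v_1=\frac1u\sum_{j\le u}\Phi(x'_j),\qquad v_2=\hat\mu-v_1 .$$
When $u=m'$, the second vanishes.

Let $\mu=\mathbf E_Q\Phi$ and $\Sigma_Q=\mathbf E_Q[\Phi\otimes\Phi]$. Call a function $v$ of $X'$ a *target of type* $(\alpha,p)$, where $\alpha\in\{0,1\}$, if $\mathbf Ev=\alpha\mu$ and $\operatorname{Cov}v\preceq\Sigma_Q/p$. The vector $v_1$ has type $(1,u)$. The vector $v_2$ has type $(0,m')$, because its coefficients sum to zero and their squares sum to $1/m'-1/u$.

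### 3.2 Convergence of the residual

The effective dimension and its worst case over distributions on $\mathcal X$ are
$$N_Q(\nu)=\operatorname{tr}\Sigma_Q(\Sigma_Q+\nu)^{-1},\qquad N(\nu)=\sup_Q N_Q(\nu)\le1/\nu .$$
Both functions are nonincreasing, and both become nondecreasing when multiplied by $\nu$. They are therefore continuous.

We first bound (4) by comparison with importance weights, as is done in kernel quadrature [3].

**Lemma 2** *Let $\gamma\ge1$ and $\nu=\gamma/n$. Then $\mathbf EV_\gamma(\mu)\le2\nu$, and a target of type $(\alpha,p)$ satisfies*
$$\mathbf EV_\gamma(v)\le2\nu\big(\alpha+N_Q(\nu)/p\big).$$

**Proof** Fix $w\in\mathcal F$ and $h\in L^2(Q)$, and put $g=h\,dQ/dP$. Then $\mathbf E_Pg^2\le B\,\mathbf E_Qh^2$. Inserting $a_i=g(x_i)/m$ in (4) gives
$$\mathbf EV_\gamma(w)\le\|w-\mathbf E_Q[h\Phi]\|^2+\frac{1+\gamma}m\mathbf E_Pg^2\le2\Big(\|w-\mathbf E_Q[h\Phi]\|^2+\nu\,\mathbf E_Qh^2\Big).$$
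The choice $w=\mu$, $h=1$ proves the first claim. The choice $h=\langle\Phi,(\Sigma_Q+\nu)^{-1}w\rangle$ gives
$$\mathbf EV_\gamma(w)\le2\nu\langle w,(\Sigma_Q+\nu)^{-1}w\rangle .$$
Now $V_\gamma$ is a quadratic form independent of $v$, so $\mathbf EV_\gamma(v)=\alpha\,\mathbf EV_\gamma(\mu)+\mathbf EV_\gamma(v-\alpha\mu)$. The last term is at most $2\nu\operatorname{tr}[(\Sigma_Q+\nu)^{-1}\operatorname{Cov}v]\le2\nu N_Q(\nu)/p$. ∎

The factor $N_Q(\nu)$ counts the directions in which the residual fluctuates. The losses are fixed before the test points are drawn, and they see only $D$ directions. The next lemma makes this precise, simultaneously for all penalties in the grid
$$\Gamma=\{1,2,4,\dots\}\cap[1,2m].$$
Its leave-one-out step follows Mourtada and Rosasco [12].

**Lemma 3** *For a target of type $(\alpha,p)$, let $H=\max_{\gamma\in\Gamma}\|T^{1/2}\Delta_\gamma(v)\|^2/\gamma$. Then*
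$$\mathbf EH\le\frac{32}n\Big(\alpha+\frac Dp\Big).$$

**Proof** Assume $D<\infty$. Since $\|\Delta_\gamma(\mu)\|^2\le V_\gamma(\mu)\le\gamma V_1(\mu)$, we have
$$H\le2\alpha V_1(\mu)+2\sum_{\gamma\in\Gamma}\frac1\gamma\|T^{1/2}\Delta_\gamma(v-\alpha\mu)\|^2. \tag{5}$$
By Lemma 2, the first term has mean at most $4\alpha/n$.

Draw an independent $x_{m+1}\sim P$, and put $\phi=\Phi(x_{m+1})$ and $S_+=S+\phi\otimes\phi$. The Sherman–Morrison formula gives
$$(S+\gamma)^{-1}\phi=\big(1+\langle\phi,(S+\gamma)^{-1}\phi\rangle\big)(S_++\gamma)^{-1}\phi .$$
The scalar factor is at most 2, since $\gamma\ge1$. Also $\operatorname{Cov}v\preceq(B/p)\,\mathbf E[\phi\otimes\phi]$. Therefore
$$\mathbf E\|T^{1/2}\Delta_\gamma(v-\alpha\mu)\|^2\le\frac{4B\gamma^2}p\,\mathbf E\|T^{1/2}(S_++\gamma)^{-1}\phi\|^2=\frac{4B\gamma^2}{p(m+1)}\,\mathbf E\operatorname{tr}\big[TS_+(S_++\gamma)^{-2}\big].$$
The equality uses the exchangeability of $x_1,\dots,x_{m+1}$.

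For every $\lambda>0$,
$$\sum_{\gamma\in\Gamma}\frac{\gamma\lambda}{(\lambda+\gamma)^2}\le\sum_{\gamma\in\Gamma}\min\Big(\frac\gamma\lambda,\frac\lambda\gamma\Big)\le4 .$$
Thus $\sum_\gamma\gamma S_+(S_++\gamma)^{-2}\preceq4I$, and the second term of (5) has mean at most $32D/(np)$. ∎

### 3.3 Empirical choice of the penalty

For a target of type $(\alpha,p)$, let $\hat\gamma$ minimize
$$J(\gamma)=\min\Big\{\|\Delta_\gamma(v)\|^2,\ \frac\gamma n\Big(\alpha+\frac Dp\Big)\Big\}+\|a_\gamma(v)\|^2 \tag{6}$$
over $\Gamma$, and set $\hat a(v)=a_{\hat\gamma}(v)$. This rule uses $B$, $D$ and kernel evaluations. It needs neither the labels nor the effective dimension. For the analysis, define
$$b_\gamma=\max_{\gamma'\in\Gamma,\ \gamma'\le\gamma}\|T^{1/2}\Delta_{\gamma'}(v)\|,\qquad W(v)=b_{\hat\gamma}+\|\hat a(v)\| .$$

**Lemma 4** *For every $\nu\in[1/n,1]$,*
$$\mathbf EW(v)\le15\left[\nu\Big(\alpha+\frac{\min(D,N_Q(\nu))}p\Big)+\frac{N_Q(\nu)}{np}\right]^{1/2}.$$

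**Proof** Denote the expression in square brackets by $U$. Take $\gamma\in\Gamma$ with $n\nu\le\gamma<2n\nu$. We have $\|\Delta_\gamma\|^2\le V_\gamma$, $\|a_\gamma\|^2\le V_\gamma/\gamma$ and $N_Q(\gamma/n)\le N_Q(\nu)$. Lemma 2 then gives
$$\mathbf EJ(\hat\gamma)\le\mathbf EJ(\gamma)\le4\nu\Big(\alpha+\frac{\min(D,N_Q(\nu))}p\Big)+\frac2n\Big(\alpha+\frac{N_Q(\nu)}p\Big)\le6U .$$

Put $H'=nH/(\alpha+D/p)$, with $H'=0$ if $D=\infty$. By Lemma 3, $\mathbf EH'\le32$. For every $\gamma\in\Gamma$ we have $b_\gamma^2\le\min\{\|\Delta_\gamma\|^2,\gamma H\}$, which is at most $1+H'$ times the first term of (6). Hence $W(v)^2\le(2+H')J(\hat\gamma)$. The Cauchy–Schwarz inequality yields $\mathbf EW(v)\le\sqrt{34\cdot6U}\le15\sqrt U$. ∎

## 4 Risk Estimates

For $t\in[1,\infty]$, define
$$\nu_t=\min\{\nu\ge1/n:\ N(\nu)\le t\,n\nu\},\qquad d(t)=N(\nu_t).$$
Then $\nu_t\le1$, the function $d$ is nondecreasing, and $d(\infty)=N(1/n)$. By continuity,
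$$\nu_t=1/n\quad\text{or}\quad t\nu_t=d(t)/n. \tag{7}$$
Since $N(\nu)\le1/\nu$, every kernel satisfies
$$d(t)\le\min\big(n,\sqrt{nt}\big). \tag{8}$$
Our rate is
$$\rho=\left[\frac1n\Big(1+\frac{d(u)}u+\frac{d(D)}{m'}\Big)\right]^{1/2}. \tag{9}$$

**Theorem 5** *Suppose that Key Assumptions 1 and 2 hold and that $\mathcal G$ has dimension at most $D\in[1,\infty]$. The weights $\beta=m\big(\hat a(v_1)+\hat a(v_2)\big)$ satisfy*
$$\mathbf E\,\mathrm{Err}\le48\rho .$$
*More precisely, $W=W(v_1)+W(v_2)$ is a function of the inputs with $\mathbf EW\le48\rho$. Given the inputs, with probability at least $1-\delta$,*
$$\mathrm{Err}\le\big(1+\sqrt{2\log(1/\delta)}\big)W .$$
*The same statements hold when $\rho$ is defined using $N_Q$ in place of $N$.*

**Proof** Since $v_1+v_2=\hat\mu$, the residual of the combined weights is the sum of the two residuals. By Lemma 1 and the triangle inequality, it suffices to bound $\mathbf EW$.

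Apply Lemma 4 to $v_1$ with $\nu=\nu_t$, where $t=\max(u,D)$. If $\nu_t=1/n$, then $U\le(1+2d(t)/u)/n$. Otherwise (7) gives
$$\nu_t(1+D/u)\le2t\nu_t/u=2d(t)/(nu),$$
so that $U\le3d(t)/(nu)$. In both cases $U\le3\rho^2$, because $u\ge m'$.

Apply Lemma 4 to $v_2$ with $\nu=\nu_D$. Both alternatives in (7) give $U\le2d(D)/(nm')\le2\rho^2$. Hence $\mathbf EW\le15(\sqrt3+\sqrt2)\rho\le48\rho$. Every step also applies with $N_Q$ in place of $N$. ∎

By (8), the rate $\rho$ is never of larger order than (2). For $D\le m'=u$, the same inequality gives (3).

The weights above require $B$ and $D$. In the setting of [6], Lepski's method [9] removes this requirement by consulting the labels, at the cost of a factor of order $\sqrt{\log\log m}$. Let $\hat R_\gamma$ be the estimate with weights $a_\gamma(\hat\mu)$, and put
$$L=1+\sqrt{2\log(|\Gamma|/\delta)},\qquad s_\gamma=L\|a_\gamma(\hat\mu)\| .$$
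Let $\tilde\gamma$ be the largest $\gamma\in\Gamma$ such that $\sup_l|\hat R_\gamma(l)-\hat R_{\gamma'}(l)|\le4s_{\gamma'}$ for all $\gamma'<\gamma$ in $\Gamma$.

**Corollary 6** *Under the assumptions of Theorem 5 with $u=m'$, and given the inputs, $\hat R_{\tilde\gamma}$ has error at most $5LW$ with probability at least $1-\delta$.*

**Proof** By Lemma 1 and a union bound, with probability at least $1-\delta$ every $\hat R_\gamma$ has error at most $b_\gamma+s_\gamma$. If $\tilde\gamma\ge\hat\gamma$, the error of $\hat R_{\tilde\gamma}$ is then at most $b_{\hat\gamma}+5s_{\hat\gamma}$.

Otherwise $2\tilde\gamma\le\hat\gamma$, and $2\tilde\gamma$ fails the test. Some $\gamma'\le\tilde\gamma$ therefore satisfies $4s_{\gamma'}<2b_{\hat\gamma}+2s_{\gamma'}$. This gives $s_{\tilde\gamma}\le s_{\gamma'}<b_{\hat\gamma}$, so the error is at most $2b_{\hat\gamma}$. ∎

## 5 Lower Bounds

We show that all three terms of (9) are needed for the given kernel. The proof has two steps. We first find inputs at which the conditional loss can be prescribed freely, and then build two families of distributions on those inputs.

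In Sections 5.1 and 5.2, $B\ge2$ and $D$ is a positive integer or $\infty$. Labels lie in the unit ball of $\mathbb R^D$ (of $\ell^2$ if $D=\infty$), with standard basis $e_1,e_2,\dots$. The loss class is
$$\mathcal G_D=\{l(x,y)=\langle y,\theta\rangle:\ \|\theta\|\le1\}.$$
It has dimension at most $D$, and for $D=1$ it amounts to the single loss $l=y$. Key Assumption 2 holds whenever $g(x):=\mathbf E[y|x]$ equals $A\Phi(x)$ for an operator with $\|A\|\le1$.

The risks to be estimated are $\langle\tau,\theta\rangle$, where $\tau=\frac1{m'}\sum_{j\le m'}g(x'_j)$. The errors of one estimate against two vectors $\tau,\tau'$ sum to at least $\|\tau-\tau'\|$.

### 5.1 Well-conditioned inputs

We use the restricted invertibility theorem of Spielman and Srivastava [14], with its parameter set to $1/2$. It states the following. Let $w_1,\dots,w_r$ be vectors, not all zero, and let $\Lambda=\frac1r\sum_i w_i\otimes w_i$. Then some $\lfloor\operatorname{tr}\Lambda/(4\|\Lambda\|)\rfloor$ of them have Gram matrix at least $\frac14(\operatorname{tr}\Lambda)I$.

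**Lemma 7** *If $N(\nu)\ge32$, there are an even integer $k\ge N(\nu)/20$ and points $z_0,\dots,z_k$ whose kernel matrix is at least $k\nu I$. In particular, $k\nu\le1$.*

**Proof** Choose $Q$ with $N_Q(\nu)>N(\nu)/2$. Empirical second moment operators converge almost surely to $\Sigma_Q$ in trace norm. By the resolvent identity, $\Sigma\mapsto\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}$ is continuous in that norm. Hence some finite list of points has second moment operator $\Sigma$ with
$$N':=\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}\ge N(\nu)/2\ge16 .$$

Apply the contraction $\nu^{1/2}(\Sigma+\nu)^{-1/2}$ to their features. The resulting vectors have $\operatorname{tr}\Lambda=\nu N'$ and $\|\Lambda\|\le\nu$. Thus $\lfloor N'/4\rfloor$ of them have Gram matrix at least $(\nu N'/4)I$. The Gram matrix of the original features is no smaller. Finally, the largest even $k$ with $k+1\le\lfloor N'/4\rfloor$ satisfies $N'/10\le k\le N'/4$. ∎

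Fix such points. Let $K_z$ be their kernel matrix, and let $Z$ be the operator with columns $\Phi(z_i)$. Suppose that a matrix $G$ has columns $g_0=0,g_1,\dots,g_k$ and satisfies
$$\|G\|_{\mathrm{op}}^2\le k\nu. \tag{10}$$
Then $A=GK_z^{-1}Z^*$ has norm at most one, and $A\Phi(z_i)=g_i$.

In both constructions, each $g_i$ with $i\ge1$ is $\pm\eta$ times a basis vector $e$, with $\eta\le1/2$. The label at $z_i$ takes the values $\pm e$ and has mean $g_i$. At all other inputs, $y=A\Phi(x)$. The Kullback–Leibler divergence between the label distributions with means $\eta e$ and $-\eta e$ is
$$\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2. \tag{11}$$
The training distribution puts mass $2/(Bk)$ on each of $z_1,\dots,z_k$ and the rest on $z_0$. Any $Q$ on $\{z_1,\dots,z_k\}$ with masses at most $2/k$ then satisfies $dQ/dP\le B$.

### 5.2 Arbitrary estimators

An estimator is now any function, possibly randomized, of the training sample and $X'$. The first construction perturbs the test distribution and the regression function with the same hidden signs, an idea used for population functionals in [13].

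**Lemma 8** *For $\nu$ and $k$ as in Lemma 7, every estimator has worst-case expected error at least $\eta/2$, where*
$$\eta^2=\frac1{12}\min\Big\{\nu,\ \frac1n\max\Big(1,\frac k{2u}\Big)\Big\}.$$

**Proof** Arrange $z_1,\dots,z_k$ in $r=k/2$ pairs $(z_{j,+},z_{j,-})$. Draw independent uniform signs $h,\sigma_1,\dots,\sigma_r$. Let $Q$ be uniform on the points $z_{j,\sigma_j}$, and prescribe
$$g(z_{j,\pm})=\pm h\sigma_j\eta\,e_1 .$$
Condition (10) holds because $\eta^2\le\nu$. Every test point has $g=h\eta e_1$, so $\tau=h\eta e_1$.

We compare the laws of the data given $h=1$ and given $h=-1$. The law of $(X,X')$ is the same in both cases. The sample $X'$ reveals $\sigma_j$ for the at most $\min(u,r)$ pairs that it visits, and leaves the other signs independent and uniform. Given the inputs and $h$, the labels in unvisited pairs are therefore independent of those in visited pairs, and their law does not depend on $h$.

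Only training points in visited pairs contribute to the divergence. Their expected number is at most
$$m\min(u,r)\frac2{Br}=2n\min(u/r,1).$$
By (11), the divergence is at most $6n\eta^2\min(u/r,1)\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $\tau$ are $2\eta$ apart, so the average error is at least $\eta/2$. ∎

The second construction applies even when $Q$ is known.

**Lemma 9** *For $\nu$ and $k$ as in Lemma 7, put $D'=\min(D,k)$. Every estimator has worst-case expected error at least $\eta/(7\sqrt{m'})$, where*
$$\eta^2=\frac1{12}\min\{\nu D',\ k/n\}.$$

**Proof** Let $Q$ be uniform on $z_1,\dots,z_k$. Assign to each $i$ a coordinate $j(i)\le D'$, using each coordinate at most $2k/D'$ times. For independent uniform signs $\sigma_i$, prescribe $g_i=\sigma_i\eta\,e_{j(i)}$. Then $\|G\|_{\mathrm{op}}^2\le2k\eta^2/D'$, so (10) holds. Also $\eta\le1/2$, since $k\nu\le1$.

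Let $f_i$ be the frequency of $z_i$ among the $m'$ test points. Then $\tau=\eta\sum_i f_i\sigma_ie_{j(i)}$ and $\|f\|^2\ge1/m'$.

Let $\sigma'$ be a fresh draw from the posterior of $\sigma$, and let $\tau'$ be the corresponding vector. The estimator has the same average error against $\tau$ and $\tau'$, so this error is at least $\frac12\mathbf E\|\tau-\tau'\|$. The posterior is a product measure and depends only on the training sample. In particular, $f$ is independent of $(\sigma,\sigma')$.

The point $z_i$ receives $2n/k$ training points on average. By (11), the laws of the data given $\sigma_i=1$ and given $\sigma_i=-1$ have divergence at most $6n\eta^2/k\le1/2$. Since $\sigma'_i$ is a randomized test for $\sigma_i$, the indicator $I_i$ of $\sigma_i\ne\sigma'_i$ has mean at least $1/4$.

Given the data, the variables $\sigma_i-\sigma'_i$ are independent and symmetric. Khintchine's inequality in Hilbert space, with constant $1/\sqrt3$, gives
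$$\mathbf E\|\tau-\tau'\|\ge\frac{2\eta}{\sqrt3}\,\mathbf E\Big(\sum_i f_i^2I_i\Big)^{1/2}\ge\frac{2\eta}{\sqrt3}\,\mathbf E\,\frac{\sum_i f_i^2I_i}{\|f\|}\ge\frac{\eta}{2\sqrt{3m'}} .$$
The claim follows because $4\sqrt3<7$. ∎

Together, the two lemmas show that Theorem 5 is sharp.

**Theorem 10** *There is an absolute constant $c>0$ with the following property. Fix any feature map with $\|\Phi\|\le1$, any $B\ge2$, any $D\in\mathbb N\cup\{\infty\}$, and sample sizes with $u\ge m'$ and $N(1/n)\ge32$. For every estimator there are $P$, $Q$ and $\Pr(y|x)$, satisfying Key Assumptions 1 and 2 for $\mathcal G_D$, such that*
$$\mathbf E\,\mathrm{Err}\ge c\rho .$$

**Proof** It suffices to obtain each of the three terms of $\rho^2$ separately. Lemma 8 with $\nu=1/n$ has $\eta^2=1/(12n)$, which gives the first term. This also covers the second term if $d(u)<32$, and the third if $d(D)<32$.

If $d(u)\ge32$, apply Lemma 8 with $\nu=\nu_u$. Here $\nu\ge d(u)/(nu)$ and $k\ge d(u)/20$. Thus $\eta^2\ge d(u)/(480nu)$, which gives the second term.

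If $d(D)\ge32$, apply Lemma 9 with $\nu=\nu_D$. Here $\nu D\ge d(D)/n$ and $\nu k\ge k/n\ge d(D)/(20n)$. Thus $\eta^2\ge d(D)/(240n)$, which gives the third term. ∎

**Corollary 11** *Let $B\ge2$ and $N(1/n)\ge32$. For any rule that computes real weights from the inputs, there are $P$ and $Q$ with $dQ/dP\le B$ for which the quantity (1) satisfies*
$$\mathbf E\big[\epsilon+M^{-1/2}\big]\ge c\left[\frac1n\Big(1+\frac{N(1/n)}{m'}\Big)\right]^{1/2}.$$

**Proof** By Lemma 1 with $T=I$, the left side bounds the expected error for $\mathcal G_\infty$. Apply Theorem 10 with $D=\infty$. ∎

### 5.3 Nonnegative weights

Corollary 11 limits the bound (1). The next result limits the actual error of KMM, for any cap on the weights and any normalization tolerance up to one.

**Proposition 12** *For all $m\ge2$ and $u\ge m'$ there is a feature map with $\|\Phi\|\le1$ for which the following holds. Let nonnegative weights with $\frac1m\sum_i\beta_i\le2$ be computed from $(X,X')$ by any rule. Then some problem satisfying Key Assumptions 1 and 2, with $B=2$, one loss and noiseless labels, has*
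$$\mathbf E\,\mathrm{Err}\ge\frac1{65\sqrt{u\log(2m)}} .$$

**Proof** Let $q$ be the smallest odd integer with $q\ge256u\log(2m)$. Let $P$ be uniform on $\{\pm1\}^q$, and let $\Phi(x)=x/\sqrt q$. Draw $w$ uniformly from $\{\pm1\}^q/\sqrt q$, and let $Q$ be $P$ conditioned on $\langle w,x\rangle>0$. Take $y=\langle w,\Phi(x)\rangle$ and $l=y$. By Khintchine's inequality, the transductive risk has mean at least $1/\sqrt{3q}$.

Since $dQ/dP\le2$, the mutual information between $w$ and $X'$ is at most $u\log2$. The coordinates of $w$ are independent, so their individual mutual informations with $X'$ sum to at most this amount. Pinsker's inequality then shows that $\bar w=\mathbf E[w|X']$ satisfies $\mathbf E\|\bar w\|^2\le2u/q$.

The training inputs are independent of $(w,X')$. By the sub-Gaussian maximal inequality, the mean of the estimate satisfies
$$\frac1{\sqrt q}\,\mathbf E\sum_i a_i\langle\bar w,x_i\rangle\le\frac2{\sqrt q}\,\mathbf E\max_i|\langle\bar w,x_i\rangle|\le\frac{2\sqrt{2\log(2m)}}{\sqrt q}\,\mathbf E\|\bar w\|\le\frac1{4\sqrt q}.$$
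The error averaged over $w$ is therefore at least $1/(4\sqrt q)$. Since $q\le260u\log(2m)$, some $w$ satisfies the claim. ∎

## 6 Examples

If all features lie within distance $\zeta$ of a $j$-dimensional subspace, the eigenvalues of any $\Sigma_Q$ beyond the $j$th sum to at most $\zeta^2$. Hence
$$N(\nu)\le j+\zeta^2/\nu. \tag{12}$$

**Continuous kernels on compact domains.** This case includes the universal kernels considered in [6]. Here (12) gives $d(\infty)/n\to0$. Even with no restriction on $D$, the term $m'^{-1/2}$ in (2) is therefore multiplied by a factor that vanishes as $n\to\infty$.

**Gaussian kernels.** On a bounded subset of $\mathbb R^q$, Taylor truncation in (12) gives $N(1/n)=O(\log^q n)$. The error is then $O(n^{-1/2})$ as soon as $m'\ge\log^q n$, whereas (2) requires $m'$ of order $n$.

**Sobolev kernels.** For order $s>q/2$ on $[0,1]^q$, standard interpolation bounds [15] give $\zeta=O(j^{1/2-s/q})$. Under the uniform distribution the eigenvalues have order $j^{-2s/q}$. Together these give $N(\nu)\asymp\nu^{-q/(2s)}$.

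**Orthonormal features.** If $\Phi$ maps $\mathbb N$ to an orthonormal sequence, then $N(\nu)=1/\nu$ and (8) is an equality. This is the worst bounded kernel.

Table 1 lists the minimax rates for the last two cases. By Corollary 11, the bound (1) cannot improve on the last column, even when only one loss is of interest. For orthonormal features, one loss and $m'=\sqrt n$, it gives $n^{-1/4}$, while the optimal rate is $n^{-3/8}$.

Table 1: Minimax expected error for $u=m'$, $B\ge2$ and $N(1/n)\ge32$. Constants in the second row depend on the kernel.

| Kernel | $D\le m'$ | $D=\infty$ |
|---|---|---|
| Orthonormal features | $n^{-1/2}+(nm')^{-1/4}$ | $n^{-1/2}+m'^{-1/2}$ |
| Sobolev | $n^{-1/2}+(nm')^{-s/(2s+q)}$ | $n^{-1/2}+n^{q/(4s)-1/2}\,m'^{-1/2}$ |

## 7 Discussion

The three terms of (9) have separate sources. The first comes from label noise at the effective training size $m/B$. The second comes from not knowing the shift, and it vanishes as more unlabeled data arrive. The third comes from predicting at the particular test points, and it remains even when $Q$ is known. For one loss and $u\ge n$, for example, (8) gives the error $O(n^{-1/2}+n^{-1/4}m'^{-1/2})$ for every bounded kernel.

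The results concern the transductive risk and do not remove the sampling error in estimating the population risk. The confidence statements are over the labels, as in [6, Corollary 8], while the dependence on the inputs is controlled in expectation. We leave open the optimal tail behavior over the inputs, and the exact rate for $1\le B<2$.
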